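\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbf D}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\Sy}{\mathcal S}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\uu}{\underline u}
\begin{document}
\title[Drift Estimation from Short Stationary Paths]{On the Minimax Rates of Drift Estimation from Short Stationary Paths of a Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the stationary solution of $dX_t=b(X_t)dt+dB_t$, where $B$ is a fractional Brownian motion of Hurst index $H\in(1/2,1)$. We find the order of the minimax $\mathbb L^2$-risk for $b$, given $N$ independent paths on $[0,T]$, uniformly in $N$ and $T\leqslant1$. The drift is dissipative, has Sobolev smoothness $\beta\geqslant12$, and coincides outside a compact interval with an affine function of known slope. When the paths are conditioned on initial values drawn from a known and sufficiently wide design density, consistent estimation is possible if and only if $n=NT^{2H}\to\infty$. The risk is then of order $\mathfrak r_H(n)+(NT)^{-2\beta/(2\beta+1/H-1)}$, where $\mathfrak r_H(n)$ is $n^{-2\beta/(2\beta+2/H-3)}$ for $H<2/3$, $\log(1+n)/n$ for $H=2/3$, and $1/n$ for $H>2/3$. For unconditioned copies, the risk is of the order of the smaller of $N^{-2\beta/(2\beta+2/H-1)}$ and $(NT)^{-2\beta/(2\beta+1/H-1)}$. We also show that Marie's fixed point estimator for stationary copies, with its recommended tuning, converges to $0$ and not to $b$.
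\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{intro}
Let $B$ be a two-sided fractional Brownian motion of Hurst index $H\in(1/2,1)$, and consider the equation
\begin{equation}\label{sde}
X_t=X_0+\int_0^tb(X_s)ds+B_t\textrm{ ; }t\in\R.
\end{equation}
A known diffusion coefficient can be reduced to $1$ by rescaling $X$. If $b'$ is bounded and $\sup b'<0$, then Equation (\ref{sde}) has a unique stationary solution. Its value $X_0$ is a function of the past of $B$ and has a density $f$ (see Hairer \cite{H05} and Li et al. \cite{LPS23}). Throughout the paper, $X$ is this solution.

Much of the work on the estimation of $b$ concerns one long path. See Neuenkirch and Tindel \cite{NT14} and Hu et al. \cite{HNZ19} for parametric models, Saussereau \cite{S14} and Comte and Marie \cite{CM19} for nonparametric ones, and the survey \cite{ABP26}. Panloup et al. \cite{PTV20} and Haress and Richard \cite{HR23} fit a parameter to the invariant law, under an identifiability assumption which they check in examples. The estimation of $f$ itself is studied in Amorino et al. \cite{ANPS24}.

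Other estimators use $N$ independent paths on $[0,T]$. For Brownian noise, see Comte and Genon-Catalot \cite{CGC20}, and Denis et al. \cite{DDM21} for a minimax lower bound. For fractional noise and a deterministic initial condition, upper bounds are proved in Comte and Marie \cite{CM21}, Marie \cite{M23a} and Amorino et al. \cite{ACM25}.

The closest work to ours is Marie \cite{M23}, where the copies are \emph{stationary}, $f$ is treated as known, and $T$ \emph{tends to $0$}. Its Theorem 4.7 states a risk bound of order $m^{-2\beta}+m^3(N^{-1/2}T^{-1}+T^{2H-1})$ for an $m$-dimensional fixed point estimator, which leads to the choice $T=N^{-1/(4H)}$. We ask for the best possible dependence on the pair $(N,T)$ in this regime. We know of no earlier lower bound for it.

Fix a compact interval $I$ with nonempty interior, $\theta>\kappa>0$, $R>0$ and $\beta\geqslant12$. With $\|.\|_{(\beta)}$ the $\mathbb L^2$-Sobolev norm of order $\beta$, our class of drift functions is
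\[
\BB:=\{b:x\mapsto-\theta x+c+h(x)\ :\ |c|\leqslant R,\ {\rm supp}(h)\subset I,\ \|h\|_{(\beta)}\leqslant R,\ b'\leqslant-\kappa\}.
\]
On $\BB$, the density $f$ determines $b$ (Proposition \ref{stability}), so nothing is left to estimate when $f$ is known. One must give up either the knowledge of the law of the initial values, or the requirement that this law be the stationary one. This leads to two observation schemes.
\begin{itemize}
\item[(C)] \emph{Copies.} $X^1,\dots,X^N$ are independent, with the law $P_b$ of $(X_t)_{t\in[0,T]}$, and $f$ is unknown.
\item[(D)] \emph{Design.} $X^1,\dots,X^N$ are independent, and $X_0^i$ has a known density $g$ not depending on $b$. Given $X_0^i=x$, the path $X^i$ has the law $P_b^x$ of $(X_t)_{t\in[0,T]}$ given $X_0=x$.
\end{itemize}
In the clinical example of \cite{M23}, Scheme (D) describes patients in steady state who are enrolled according to their baseline value. Let $\mathcal R_{\rm C}$ and $\mathcal R_{\rm D}$ be the values of $\inf_{\widehat b}\sup_{b\in\BB}\E\int_I(\widehat b-b)^2$ in the two schemes. Since $f$ is bounded above and below on $I$, this loss is equivalent to the weighted one of \cite{M23}.

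Our main results are Theorems \ref{lower} and \ref{upper}, which hold with constants not depending on $N\in\mathbb N^*$ and $T\in(0,1]$. Assume that $g$ is bounded, compactly supported, and bounded away from $0$ on a compact interval $I_1\supset I$ determined by $H$ and $\BB$. Put $n:=NT^{2H}$. If $n\leqslant1$, then $\mathcal R_{\rm D}\asymp1$. If $n\geqslant1$, then
\begin{equation}\label{rateD}
\mathcal R_{\rm D}\asymp\mathfrak r_H(n)+(NT)^{-\frac{2\beta}{2\beta+1/H-1}}
\quad{\rm with}\quad
\mathfrak r_H(n):=\begin{cases}
n^{-\frac{2\beta}{2\beta+2/H-3}}&\textrm{if }H<2/3,\\
n^{-1}\log(1+n)&\textrm{if }H=2/3,\\
n^{-1}&\textrm{if }H>2/3.
\end{cases}
\end{equation}
In Scheme (C),
\begin{equation}\label{rateC}
\mathcal R_{\rm C}\asymp N^{-\frac{2\beta}{2\beta+2/H-1}}\wedge(NT)^{-\frac{2\beta}{2\beta+1/H-1}}.
\end{equation}
For $T\leqslant T_N:=N^{-1/(2\beta H+2-H)}$, each rate is given by its first term. In this range, the copies of Scheme (C) yield no better rate than their initial values alone, and in Scheme (D) the whole function $b$ is estimated at the parametric rate $1/n$ exactly when $H>2/3$.

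These rates come from a cancellation. In the stationary regime, the memory of the noise compensates the drift to first order:
\[
\E(X_t-X_0|X_0=x)=\frac{t^{2H}}2(\log f)'(x)+o(t^{2H}).
\]
An increment thus carries a signal of size $T^{2H}$ in a noise of size $T^H$. The effective sample size is $NT^{2H}$, and not the larger quantity $NT^{2-2H}$ of \cite{M23}, Proposition 3.3. Moreover, the map $b\mapsto(\log f)'$ acts as a differentiation of order $2-1/H$, and this order exceeds $1/2$ when $H>2/3$. The main step of the lower bound is to establish the cancellation for the likelihood of the entire path (Proposition \ref{hellD}). The same effect of the past shows that Theorem 4.7 of \cite{M23} does not hold as stated (Proposition \ref{zero}).

Section \ref{basics} collects estimates on the stationary solution and on its dependence on $b$. The lower and upper bounds are proved in Sections \ref{lowersec} and \ref{uppersec}, and Section \ref{fixedsec} returns to the fixed point estimator.

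\section{Basics on the stationary solution}\label{basics}
\noindent{\bf Notations:}
\begin{itemize}
\item $\alpha_H:=H(2H-1)$, $\mu:=2-1/H\in(0,1)$, $\jp\xi:=(1+\xi^2)^{1/2}$ and $\uu:=|u|\wedge1$.
\item $\widehat\varphi(\eta):=\int e^{-i\eta x}\varphi(x)dx$ and $\|\varphi\|_{(s),E}^2:=\int_E\jp\eta^{2s}|\widehat\varphi(\eta)|^2d\eta$. The set $E$ is omitted when $E=\R$.
\item $\|.\|_p$ and $\|.\|_{k,p}$ are the norms of $\mathbb L^p(\Omega)$ and of the Malliavin--Sobolev space $\mathbb D^{k,p}$ (see Nualart \cite{N06}). For a random variable $F$ with values in a Hilbert space, $F=O(\varepsilon)$ means that $\|F\|_{8,p}\lesssim\varepsilon$ for every finite $p$.
\item Implicit constants may depend on $H$, $\BB$, $g$, $p$ and on a compact set containing $x$. They never depend on $b$, $N$, $T$, or on time and frequency variables.
\end{itemize}

\subsection{Malliavin derivatives and conditional densities}
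Let $\HH$ be the Cameron--Martin space of $B$. The Malliavin derivative $\D$ takes its values in $\HH$, its adjoint is $\delta$, and $\partial_\phi F:=\langle\D F,\phi\rangle_\HH$. If $\phi(0)=0$ and $\phi'$ is compactly supported, the spectral representation of $B$ shows that $\|\phi\|_\HH^2$ is a constant multiple of $\iint_{\R^2}|\phi'(t)-\phi'(u)|^2|t-u|^{-2H}dtdu$. So, if $\phi'$ vanishes outside $[0,T]$,
\begin{equation}\label{cm}
\|\phi\|_\HH^2\lesssim\iint_{[0,T]^2}\frac{|\phi'(t)-\phi'(u)|^2}{|t-u|^{2H}}dtdu+\int_0^T|\phi'(t)|^2(t^{1-2H}+(T-t)^{1-2H})dt.
\end{equation}
If $\phi'$ is also monotone on $[0,T]$, it is a superposition of indicator functions of intervals, and then
\begin{equation}\label{cm2}
\|\phi\|_\HH\lesssim T^{1-H}\|\phi'\|_\infty.
\end{equation}
Put $w:=(B_t)_{t\in[0,T]}$. Its Cameron--Martin space $\HH_T$ is identified with the closed span of the $\D B_t$, $t\in[0,T]$, and the norm of a function in $\HH_T$ is the least norm of its extensions in $\HH$. Let $\nabla F$ be the orthogonal projection of $\D F$ on $\HH_T$, so that $\D\E(F|w)=\E(\nabla F|w)$. For $u<0$ and $t\in[0,T]$, consider
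\[
\iota(t):=t,\qquad k_u(t):=\alpha_H\int_0^t(s-u)^{2H-2}ds,\qquad r_u:=\alpha_H|u|^{2H-2}\iota-k_u\geqslant0.
\]
Since $\int_0^\infty(s^{2H-2}-(s+t)^{2H-2})ds=t^{2H-1}/(2H-1)$, Inequality (\ref{cm2}) gives
\begin{equation}\label{kr}
\|k_u\|_{\HH_T}\lesssim T^{1-H}|u|^{2H-2},\qquad
\int_{-\infty}^0\|r_u\|_{\HH_T}du\lesssim T^H,\qquad
\int_{-\infty}^0r_u(t)du=\frac{t^{2H}}2.
\end{equation}
Finally, put $X_t^\circ:=\int_{-\infty}^te^{-\theta(t-u)}dB_u$ and $J_{u,t}:=\exp(\int_u^tb'(X_s)ds)$.

\begin{lemma}\label{basic}
The variables $X_t-X_t^\circ$ and $\D^kX_t$, $1\leqslant k\leqslant11$, are bounded by a deterministic constant, and $\partial_\phi X_t=\int_{-\infty}^tJ_{u,t}\phi'(u)du$. For $u\leqslant t$,
\[
X_t-X_u=B_t-B_u+O(t-u),\quad J_{u,t}=O(e^{-\kappa(t-u)/2}),\quad J_{u,t}-1=O((t-u)\wedge1).
\]
If moreover $t\leqslant0$ and $i\in\{1,2\}$, then
\[
\nabla^iX_t=O(T^{i(1-H)})\quad\textrm{and}\quad\nabla^iJ_{u,t}=O(T^{i(1-H)}e^{-\kappa(t-u)/2}).
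\]
\end{lemma}

\begin{proof}
The process $y=X-X^\circ$ is the unique bounded solution of $y'=-\theta y+c+h(X^\circ+y)$, and $h$ is bounded in $C^{11}$. Since $b'\leqslant-\kappa$, the linearized equation is uniquely solvable among bounded continuous functions. By the implicit function theorem, $X$ is $11$ times differentiable along $\HH$, and it is differentiable with respect to $(c,h)$. Solving the linearized equation gives the formula for $\partial_\phi X_t$. Hence
\[
\|\D X_t\|_\HH^2=\alpha_H\iint_{(-\infty,t]^2}J_{u,t}J_{s,t}|u-s|^{2H-2}duds\lesssim1.
\]
For $t\leqslant0$, $\nabla X_t=\int_{-\infty}^tJ_{u,t}k_udu$ has norm $\lesssim T^{1-H}$ by (\ref{kr}). For $k\geqslant2$, $\D^kX_t$ is a finite sum of terms
\[
\int_{-\infty}^tJ_{u,t}b^{(l)}(X_u)\D^{k_1}X_u\otimes\dots\otimes\D^{k_l}X_udu\quad{\rm with}\quad l\geqslant2,\ k_1+\dots+k_l=k,
\]
up to permutations of the variables. By induction, $\D^kX_t$ is bounded and, when $t\leqslant0$, each variable projected on $\HH_T$ contributes a factor $T^{1-H}$. The other statements follow from (\ref{sde}) and the chain rule, because each derivative of $J_{u,t}\leqslant e^{-\kappa(t-u)}$ costs at most a factor of order $1+t-u$.
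\end{proof}

For a random variable $F$, let $q[F](x)$ be the density at $x$ of the random measure $\E(F\mathbf 1_{X_0\in dx}|w)$, and put $f[F]:=\E q[F]$. Thus $q:=q[1]$ is the conditional density of $X_0$ given $w$, and $f[F](x)=f(x)\E(F|X_0=x)$. For $u\neq0$ and $\xi\in\R$, write
\[
e_u:=e^{i\xi(X_u-X_0)}=e^{i\lambda Z_u}\quad{\rm with}\quad Z_u:=\uu^{-H}(X_u-X_0)\quad{\rm and}\quad\lambda:=\xi\uu^H.
\]
The next lemma is the classical integration by parts formula for densities (\cite{N06}, Section 2.1), applied along two explicit directions.

\begin{lemma}\label{osc}
For $u<0$, $j+k\leqslant7$ and $p\geqslant1$, uniformly in $x\in\R$,
\[
\|\partial_x^jq[e_uF](x)\|_p\lesssim\jp{\xi\uu^H}^{-k}\|F\|_{j+k+1,2p}.
\]
For $0<u\leqslant1$, the same bound holds for $f[e_uF]$, and $|\partial_x^jf[e_u-1]|\lesssim1\wedge(|\xi|u^H)$.
\end{lemma}

\begin{proof}
Fix a smooth function $\psi\geqslant0$, supported in $(-1,0)$, which is the derivative of a unit vector of $\HH$. Let $s_1<s_2$ be the two times $u$ and $0$, and define unit vectors $\phi_1,\phi_2$ by
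\[
\phi_1'(s):=\psi(s-s_1)\quad{\rm and}\quad\phi_2'(s):=\uu^{H-1}\psi((s-s_2)/\uu).
\]
By Lemma \ref{basic}, the Jacobian matrix of $(X_0,Z_u)$ along $(\phi_1,\phi_2)$ is $O(1)$. Since $\partial_{\phi_2}X_{s_1}=0$, its determinant has absolute value
\[
\uu^{-H}\partial_{\phi_1}X_{s_1}\partial_{\phi_2}X_{s_2}\geqslant e^{-2\|b'\|_\infty}\Big(\int\psi\Big)^2.
\]
So the inverse matrix is $O(1)$. In other words, there are $\gamma_{il}=O(1)$ such that the vector fields $\sum_l\gamma_{il}\partial_{\phi_l}$, $i=1,2$, act on functions of $(X_0,Z_u)$ as the two partial derivatives. Put $\mathcal A_iF:=\sum_l(\partial_{\phi_l}-\delta(\phi_l))(\gamma_{il}F)$. If $u<0$, then $\phi_1$ and $\phi_2$ vanish on $[0,T]$, and the Gaussian integration by parts formula along them holds conditionally on $w$. It gives
\begin{equation}\label{ibp}
\begin{gathered}
q[e_uF](x)=\E(\mathbf 1_{X_0\leqslant x}e_u\mathcal A_1F|w),\\
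\partial_xq[e_uF]=q[e_u\mathcal A_1F]\quad{\rm and}\quad i\lambda q[e_uF]=-q[e_u\mathcal A_2F].
\end{gathered}
\end{equation}
Iterating and using H\"older's inequality proves the first bound. If $u>0$, then (\ref{ibp}) holds without the conditioning. Its first two identities also hold for $e_u-1$, whose $\mathbb L^2$-norm is $\lesssim1\wedge|\lambda|$.
\end{proof}

Taking $\xi=0$ shows that $q[F]$ is a regular $\mathbb L^p$-valued function of $x$, and that $f$ is bounded in $C^7$. Lemma \ref{osc} will usually be applied with $k=2$, together with
\begin{equation}\label{int}
\int_{-\infty}^0\uu^a\jp{\xi\uu^H}^{-2}e^{\kappa u/2}du\lesssim\jp\xi^{-(1+a)/H}\textrm{ ; }a\in(-1,0].
\end{equation}

\begin{lemma}\label{positive}
There exists $T_0>0$ such that, for $x$ in a compact set, $f(x)\gtrsim1$ and, if $T\leqslant T_0$, $\|1/q(x)\|_2\lesssim1$.
\end{lemma}

\begin{proof}
Let $\phi'=\psi$ and $\zeta:=\delta(\phi)$. The process $B-\zeta\phi$ determines $w$ and is independent of the standard Gaussian variable $\zeta$. The derivative of $z\mapsto X_0(B-\zeta\phi+z\phi)$ lies between two positive constants. So this map takes the value $x$ at a point $z_x$ such that $|z_x-\zeta|\lesssim|x-X_0|$, and the density of $X_0$ at $x$ given $B-\zeta\phi$ is $\gtrsim e^{-z_x^2/2}$. Since $X_0-X_0^\circ$ is bounded, Jensen's inequality yields a constant $\mathfrak c_1$ such that
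\[
q(x)\geqslant\exp(-\mathfrak c_1(1+x^2+\E(X_0^\circ|w)^2)).
\]
The variable $\E(X_0^\circ|w)$ is centered Gaussian, with variance $\|\nabla X_0^\circ\|_\HH^2\lesssim T^{2-2H}$. Both statements follow.
\end{proof}

The following proposition is the cancellation announced in Section \ref{intro}. Mean increments given the present were computed by Malliavin calculus in Darses and Nourdin \cite{DN07}. Here stationarity identifies their first-order term.

\begin{proposition}\label{current}
For $u\leqslant0$, put $\Theta_u:=f^{-1}\partial_xf[J_{u,0}]$, so that $\Theta_0=(\log f)'$. Then
\[
\E(B_t|X_0=x)=-tb(x)+\int_{-\infty}^0r_u(t)\Theta_u(x)du\textrm{ ; }t\in[0,T].
\]
\end{proposition}

\begin{proof}
By Gaussian integration by parts, $f[B_t]=-\int_{-\infty}^0k_u(t)\partial_xf[J_{u,0}]du$. Let $\varphi$ be such that $\varphi'\in C_c^\infty(\R)$. By stationarity and Taylor's formula, since $2H>1$,
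\[
0=\E(\varphi(X_t)-\varphi(X_0))=\int\varphi'(x)(tb(x)f(x)+f[B_t](x))dx+o(t).
\]
Divide by $t$ and let $t\to0$. As $k_u(t)/t$ increases to $\alpha_H|u|^{2H-2}$, we obtain
\begin{equation}\label{balance}
b=\alpha_H\int_{-\infty}^0|u|^{2H-2}\Theta_udu.
\end{equation}
It remains to substitute $k_u=\alpha_H|u|^{2H-2}\iota-r_u$ in the expression of $f[B_t]$.
\end{proof}

\subsection{Dependence on the drift function}
Consider $b,\widetilde b\in\BB$ and $v:=\widetilde b-b$. A tilde marks the objects attached to $\widetilde b$, with the same noise $B$, and $\Delta\Psi:=\widetilde\Psi-\Psi$. The Fourier transform of $v$ is a finite measure, and we put $|v|_s:=\int\jp\xi^s|\widehat v|(d\xi)$. Note that $|v|_s\lesssim1$ for $s\leqslant11$. A dot denotes the derivative along the segment $b+\vartheta v$, $\vartheta\in[0,1]$, which lies in $\BB$. Then
\begin{equation}\label{rules}
\dot X_t=\int_{-\infty}^tJ_{u,t}v(X_u)du\quad{\rm and}\quad(q[F])^{\cdot}=q[\dot F]-\partial_xq[F\dot X_0].
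\end{equation}
The second identity is obtained by differentiating $\E(\varphi(X_0)F|w)$ for a test function $\varphi$.

For each function $\Psi(x)$ considered below, these rules express $\dot\Psi(x)$ linearly in $v$, by a formula which also makes sense for $v(x)=e^{i\xi x}$. The \emph{symbol} of $\Psi$ is $a(x,\xi):=e^{-i\xi x}\dot\Psi(x)$ for this choice of $v$. It is computed with the identity $q[e^{i\xi X_u}F]=e^{i\xi x}q[e_uF]$, and the symbol of $\partial_x\Psi$ is $(i\xi+\partial_x)a$. By Fubini's theorem,
\begin{equation}\label{superposition}
\Delta\Psi(x)=\frac1{2\pi}\int_0^1\int e^{i\xi x}a_\vartheta(x,\xi)\widehat v(d\xi)d\vartheta,
\end{equation}
where $a_\vartheta$ is the symbol at $b+\vartheta v$. We write $a=\Sy(\varepsilon(\xi))$ if $|\partial_x^ja(x,\xi)|\lesssim\varepsilon(\xi)$ for $j\leqslant2$ and $x$ in compact sets.

\begin{proposition}\label{symbols}
There are $\mathfrak c_H>0$ and $\varpi:\R\to[0,1]$, not depending on $b$, such that $\varpi$ vanishes at infinity and:
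\begin{enumerate}
\item The symbol $a_0$ of $\log f$ satisfies $|\partial_x^ja_0|\lesssim\jp\xi^{\mu-1}$ for $j\leqslant4$.
\item The symbol of $\Theta_0$ is $\mathfrak c_H\jp\xi^\mu+\Sy(\jp\xi^\mu\varpi(\xi))$.
\item The symbol of $\Theta_u-\Theta_0$ is $\Sy(\jp\xi^\mu(1\wedge|u|\jp\xi^{1/H}))$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By (\ref{rules}), $a_0=-f^{-1}(i\xi+\partial_x)K$ with $K:=\int_{-\infty}^0f[e_uJ_{u,0}]du$. By Lemma \ref{osc} and (\ref{int}), $|\partial_x^jK|\lesssim\jp\xi^{-1/H}$ for $j\leqslant5$.

(2) The symbol of $\Theta_0$ is $f^{-1}\xi^2K+\Sy(\jp\xi^{\mu-1})$. We evaluate $K$ through the Stein--Tikhomirov differential equation for characteristic functions. For $u\in[-1,0)$, consider the standard Gaussian variable $G:=|u|^{-H}B_u$ and $\phi:=\D G$. Since $|\phi'(s)|=\alpha_H|u|^{-H}\int_u^0|s-t|^{2H-2}dt$, Lemma \ref{basic} shows that $Z_u-G$, $\partial_\phi Z_u-1$ and $\partial_\phi X_0$ are $O(|u|^{1-H})$. Apply the identity
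\[
f[GF]=f[\partial_\phi F]-\partial_xf[F\partial_\phi X_0]
\]
to $F=e^{i\lambda Z_u}$. By Lemma \ref{osc} with $k\leqslant1$,
\[
(\partial_\lambda+\lambda)f[e^{i\lambda Z_u}]=\Sy(|u|^{1-H})
\]
uniformly in $\lambda$. As $\int_0^\lambda e^{(z^2-\lambda^2)/2}dz$ is bounded and $J_{u,0}=1+O(|u|)$, it follows that
\[
f[e_uJ_{u,0}]=fe^{-\lambda^2/2}+\Sy(|u|^{1-H}).
\]
The times $u<-1$ contribute $\Sy(\jp\xi^{-2})$ to $K$. For the others, substitute $u=-s|\xi|^{-1/H}$. The integrand is dominated by a multiple of $\jp{s^H}^{-2}$, so $|\xi|^{1/H}K\to\mathfrak c_Hf$ in $C^2$ as $|\xi|\to\infty$, uniformly in $b$, with $\mathfrak c_H:=\int_0^\infty e^{-s^{2H}/2}ds$.

(3) We have $\Theta_u-\Theta_0=f^{-1}\partial_xf[J_{u,0}-1]$ and $J_{u,0}-1=O(\uu)$. So the derivative of $f^{-1}$ and the term containing $\dot X_0$ in (\ref{rules}) contribute $\Sy(\uu\jp\xi^\mu)$. Moreover,
\[
\dot J_{u,0}=\int_u^0J_{u,0}v'(X_s)ds+\int_{-\infty}^0G_sv(X_s)ds
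\]
with $G_s:=J_{u,0}\int_{u\vee s}^0b''(X_t)J_{s,t}dt=O(\uu e^{\kappa s/2})$. The second integral contributes $\Sy(\uu\jp\xi^{\mu-1})$. The contribution of the first one is of order at most
\[
\jp\xi^2\int_u^0\jp{\xi\underline s^H}^{-2}e^{\kappa s/2}ds\lesssim\jp\xi^2(|u|\wedge\jp\xi^{-1/H}).\qedhere
\]
\end{proof}

\section{Lower bounds on the $\mathbb L^2$-risk}\label{lowersec}
The Hellinger distance is denoted by $\mathbf h$. We first bound the information carried by one unconditioned copy.

\begin{proposition}\label{hellC}
For $T\in[0,1]$,
\[
\mathbf h(P_b,P_{\widetilde b})\lesssim|v|_{\mu-1}+T^{1-H}|v|_0+T^{1/2}|v|_{\mu/2}.
\]
\end{proposition}

\begin{proof}
Let $P^*$ be the law of the solution on $[0,T]$ with drift $b$, noise $w$ and initial value $\widetilde X_0$.

\noindent{\bf Step 1.} The laws $P_b$ and $P^*$ are the images of those of $(X_0,w)$ and $(\widetilde X_0,w)$ by the same map. For $v(x)=e^{i\xi x}$, (\ref{ibp}) and (\ref{rules}) give $\dot q=q[G]$ with
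\[
G:=-e^{i\xi X_0}\int_{-\infty}^0\jp{\xi\uu^H}^{-2}e_u(1-\mathcal A_2^2)(i\xi+\mathcal A_1)J_{u,0}du,
\]
where $\mathcal A_1,\mathcal A_2$ are the operators attached to $u$. By (\ref{int}), $\|G\|_2\lesssim\jp\xi^{\mu-1}$. By superposition, for $v=\widetilde b-b$ we have $\dot q=q[G]$ with $\|G\|_2\lesssim|v|_{\mu-1}$. So the score of the law of $(X_0,w)$ along the segment is $\E(G|X_0,w)$. The Hellinger distance is at most the integral of the square root of the Fisher information, whence $\mathbf h(P_b,P^*)\lesssim|v|_{\mu-1}$.

\noindent{\bf Step 2.} Define $U\in\HH$ by $U':=v(\widetilde X)\mathbf 1_{[0,T]}$. Replacing $B$ by $B+U$ does not change $\widetilde X_0$, and it turns $P^*$ into $P_{\widetilde b}$. In the Mandelbrot--van Ness representation of $B$, this is an adapted shift of the underlying Brownian motion, of energy $\|U\|_\HH^2$. By Girsanov's theorem, the Kullback--Leibler divergence of $P_{\widetilde b}$ from $P^*$ is at most $\E\|U\|_\HH^2/2$. If $v$ is replaced by $e^{i\xi\cdot}$ in $U$, then (\ref{cm}) gives
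\[
\E\|U\|_\HH^2\lesssim T\int_0^\infty(1\wedge\xi^2s^{2H})s^{-2H}ds+T^{2-2H}\lesssim T|\xi|^\mu+T^{2-2H}.
\]
By Minkowski's inequality, $\mathbf h(P^*,P_{\widetilde b})\lesssim T^{1/2}|v|_{\mu/2}+T^{1-H}|v|_0$.
\end{proof}

Given $X_0=x$, a change of drift has two effects: it changes the equation on $[0,T]$, and it changes the conditional law of the noise. Each effect has size $T^{1-H}|v(x)|$. The next proposition shows that they cancel.

\begin{proposition}\label{hellD}
For $T\leqslant T_0$ and $x$ in a compact set,
\[
\mathbf h(P_b^x,P_{\widetilde b}^x)\lesssim\varepsilon(v):=T^H|v|_\mu+T^{2-2H}|v|_{1-\mu}+T|v|_1.
\]
\end{proposition}

\begin{proof}
The law of $w$ given $X_0=x$ has density $Q:=q(x)/f(x)$ with respect to the law of $w$. Step 1 compares $Q$ with $\widetilde Q$, Step 2 accounts for the change of equation, and Step 3 adds the two. We use the Gaussian Poincar\'e inequality $\|F-\E F\|_p\lesssim\|\D F\|_p$, which holds for Hilbert-valued $F$ (Pisier \cite{P86}, Theorem 2.2).

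\noindent{\bf Step 1.} Differentiating $\E(\varphi(X_0)F|w)$ for a test function $\varphi$ gives
\begin{equation}\label{Dq}
\D q[F]=q[\nabla F]-\partial_xq[F\nabla X_0].
\end{equation}
So, by Lemmas \ref{basic}, \ref{osc} and \ref{positive},
\begin{equation}\label{Qbounds}
\|Q-1\|_p+\|\D Q\|_p\lesssim T^{1-H}\quad{\rm and}\quad\|\D^2Q\|_p\lesssim T^{2-2H}.
\end{equation}
For $u<0$ we have $\nabla B_u=-\int_u^0k_sds$. Then (\ref{kr}) and Lemma \ref{basic} give $\nabla Z_u=O(T^{1-H}\uu^{H-1})$ and $\nabla^2Z_u=O(T^{2-2H})$. By (\ref{Dq}) applied twice, $\D^2q[e_uJ_{u,0}]$ is a finite sum of terms
\[
\lambda^l\partial_x^jq[e_uG]\quad{\rm with}\quad l+j\leqslant2\quad{\rm and}\quad G=O(T^{2-2H}\uu^{2H-2}e^{\kappa u/2}).
\]
The symbol of $\D^2q$ is $-(i\xi+\partial_x)\int_{-\infty}^0\D^2q[e_uJ_{u,0}]du$. By Lemma \ref{osc} with $k=l+2$, and (\ref{int}) with $a=2H-2$, its $\mathbb L^4$-norm is $\lesssim T^{2-2H}\jp\xi^{1-\mu}$. By (\ref{Qbounds}) and Proposition \ref{symbols}.(1), the same is true of the symbol of $\D^2Q$. Hence
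\[
\|\D^2\Delta Q\|_4\lesssim T^{2-2H}|v|_{1-\mu}.
\]
By two applications of Poincar\'e's inequality, this also bounds the $\mathbb L^4$-distance between the centered variable $\Delta Q$ and its projection on the first Wiener chaos. Since $\E(B_tQ)=\E(B_t|X_0=x)$, Proposition \ref{current} shows that this projection is
\[
-v(x)\delta(\iota)+\int_{-\infty}^0\Delta\Theta_u(x)\delta(r_u)du.
\]
By Proposition \ref{symbols}, $|\Delta\Theta_u(x)|\lesssim|v|_\mu$. Using (\ref{kr}), we conclude that
\begin{equation}\label{effect1}
\|\widetilde Q-Q+v(x)\delta(\iota)\|_4\lesssim\varepsilon(v).
\end{equation}

\noindent{\bf Step 2.} Let $y=y(w)$ solve $y_t=x+\int_0^tb(y_s)ds+w_t$, and put $U_t:=\int_0^tv(y_s)ds$. The same path $y$ solves the equation with drift $\widetilde b$ and noise $w-U$. Since $\|y_t-y_u\|_p\lesssim|t-u|^H$, Inequality (\ref{cm}) gives, for the $\mathbb L^p(\Omega;\HH_T)$-norms,
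\begin{equation}\label{Ubounds}
\|U-v(x)\iota\|_p\lesssim T|v|_1\quad{\rm and}\quad\|U\|_p\lesssim\varepsilon_0:=T^{1-H}|v|_0+T|v|_1\lesssim T^{1-H}.
\end{equation}
Also $|v(y_t)-v(y_u)|^2\lesssim|y_t-y_u|$, so $\|U\|_{\HH_T}^2\lesssim1+\|w\|_{C^\gamma}$ for a fixed $\gamma\in(2H-1,H)$. By Fernique's theorem, $\|U\|_{\HH_T}^2$ has bounded exponential moments of every order.

As $U$ is adapted, $\delta(U)$ is an It\^o integral with quadratic variation $\|U\|_{\HH_T}^2$. Therefore the variables
\[
\mathcal E_s:=\exp(s\delta(U)-s^2\|U\|_{\HH_T}^2/2)\textrm{ ; }s\in[0,1]
\]
have bounded moments of every positive and negative order, and
\begin{equation}\label{Ebounds}
\|\mathcal E_1-1\|_p\lesssim\varepsilon_0,\qquad\|\mathcal E_1-1-v(x)\delta(\iota)\|_p\lesssim\varepsilon_0^2+T|v|_1,
\end{equation}
by (\ref{Ubounds}) and the Burkholder--Davis--Gundy inequality. Girsanov's theorem for the fractional Brownian motion (Decreusefond and \"Ust\"unel \cite{DU99}) says that $w-sU$ has the law of $w$ under the density $\mathcal E_s$. This has two consequences.

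First, $P_{\widetilde b}^x$ is the law of $y$ under the density $Q^*:=\widetilde Q(w-U)\mathcal E_1$, while $P_b^x$ is its law under the density $Q$. Second, $\|F(w-sU)\|_p\lesssim\|F\|_{2p}$ for every $F$. So the identity
\[
\widetilde Q(w-U)-\widetilde Q(w)=-\int_0^1\langle\D\widetilde Q(w-sU),U\rangle_{\HH_T}ds
\]
follows by approximation from the case of smooth functionals, and by (\ref{Qbounds}) its two sides have $\mathbb L^p$-norm $\lesssim T^{1-H}\varepsilon_0$. Now
\[
Q^*-\widetilde Q=(\widetilde Q(w-U)-\widetilde Q)\mathcal E_1+(\widetilde Q-1)(\mathcal E_1-1)+(\mathcal E_1-1).
\]
By (\ref{Qbounds}) and (\ref{Ebounds}),
\begin{equation}\label{effect2}
\|Q^*-\widetilde Q-v(x)\delta(\iota)\|_4\lesssim T^{1-H}\varepsilon_0+T|v|_1\lesssim\varepsilon(v).
\end{equation}

\noindent{\bf Step 3 (conclusion).} By (\ref{effect1}) and (\ref{effect2}), $\|Q^*-Q\|_4\lesssim\varepsilon(v)$. By Lemma \ref{positive},
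\[
\mathbf h(P_b^x,P_{\widetilde b}^x)^2\leqslant\E((Q^*-Q)^2/Q)\leqslant\|Q^*-Q\|_4^2\|1/Q\|_2\lesssim\varepsilon(v)^2.\qedhere
\]
\end{proof}

For $H>2/3$, the term $T^{2-2H}$ is larger than $T^H$. We then need one perturbation for which it is absent.

\begin{lemma}\label{level}
If $b(x)=-\theta x$ and $\widetilde b=b+c$, then $\mathbf h(P_b^x,P_{\widetilde b}^x)\lesssim|c|T^H$, uniformly in $x\in\R$ and $T\leqslant1$.
\end{lemma}

\begin{proof}
Here $X=X^\circ$ and $\widetilde X=X^\circ+c/\theta$. Let $\sigma_0^2$ and $\varrho$ be the variance and the correlation function of $X^\circ$. Then $P_b^x$ is the law of $X^\circ+\varrho(x-X_0^\circ)$, and $P_{\widetilde b}^x$ is its translate by $c(1-\varrho)/\theta$. Define $\phi$ by $\phi':=(\theta(1-\varrho)-\varrho')\mathbf 1_{[0,T]}$. The shift of $B$ by $\phi$ fixes $X_0^\circ$ and adds $1-\varrho$ to $X^\circ$ on $[0,T]$. By the Cameron--Martin theorem, $\mathbf h(P_b^x,P_{\widetilde b}^x)\lesssim|c|\|\phi\|_\HH$. From (\ref{sde}),
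\[
\sigma_0^2(\varrho'(t)+\theta\varrho(t))=\alpha_H\int_0^\infty e^{-\theta s}(s+t)^{2H-2}ds,
\]
and $\varrho'(0)=0$ because $1-\varrho(t)\lesssim t^{2H}$. Thus, on $[0,T]$,
\[
\phi'(t)=\frac{\alpha_H}{\sigma_0^2}\int_0^\infty e^{-\theta s}(s^{2H-2}-(s+t)^{2H-2})ds.
\]
This function is nonnegative, increasing and $\lesssim T^{2H-1}$. By (\ref{cm2}), $\|\phi\|_\HH\lesssim T^H$.
\end{proof}

\begin{theorem}\label{lower}
Let $H\in(1/2,1)$, let $\BB$ be the class of Section \ref{intro} ($\beta\geqslant12$), and let $g$ be bounded and compactly supported. Uniformly in $N\in\mathbb N^*$ and $T\in(0,1]$, with $n=NT^{2H}$,
\[
\mathcal R_{\rm C}\gtrsim N^{-\frac{2\beta}{2\beta+2/H-1}}\wedge(NT)^{-\frac{2\beta}{2\beta+1/H-1}},
\]
$\mathcal R_{\rm D}\gtrsim1$ if $n\leqslant1$, and $\mathcal R_{\rm D}\gtrsim\mathfrak r_H(n)+(NT)^{-\frac{2\beta}{2\beta+1/H-1}}$ if $n\geqslant1$.
\end{theorem}

\begin{proof}
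Consider
\begin{equation}\label{Ms}
M_1:=n^{\frac1{2\beta+(2/H-3)_+}},\qquad M_2:=(NT)^{\frac1{2\beta+1/H-1}},\qquad M_3:=N^{\frac1{2\beta+2/H-1}}.
\end{equation}
The conditions $T\geqslant T_N$, $M_2\geqslant M_3$ and $TM_2^{1/H}\geqslant1$ are equivalent.

\noindent{\bf Step 1 (reduction).} Let $\varphi$ be smooth, supported in $I$, and equal to $1$ on an interval $I_0$ of positive length. The functions $v_j(x):=\varphi(x)\cos(2\pi jx/|I_0|)$, $j\geqslant1$, are orthogonal in $\mathbb L^2(I_0)$. They satisfy $|v_j|_s\lesssim j^s$ for each $s\in\R$, and $\|\sum_ja_jv_j\|_{(\beta)}^2\lesssim\sum_jj^{2\beta}a_j^2$.

Call a positive sequence $(\mathcal I_j)$ \emph{admissible} if the squared Hellinger distance between the laws of one observed path under $b$ and $b+av_j$ is $\lesssim a^2\mathcal I_j$ whenever both drifts belong to $\BB$. For such a sequence and $M\geqslant1$,
\begin{equation}\label{assouad}
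\sum_{j\leqslant M}\frac{j^{2\beta}}{N\mathcal I_j}\lesssim1\quad\Longrightarrow\quad\mathcal R\gtrsim\sum_{j\leqslant M}\frac1{N\mathcal I_j}.
\end{equation}
Indeed, take $a_j^2:=\mathfrak c_1/(N\mathcal I_j)$ with $\mathfrak c_1$ a small constant. The drifts $-\theta x+\sum_{j\leqslant M}s_ja_jv_j$, $s_j\in\{0,1\}$, belong to $\BB$, and changing one $s_j$ moves the law of the sample by at most $1/2$ in total variation. Assouad's argument (Tsybakov \cite{T09}, Section 2.7) then bounds the average squared error on the $j$-th coefficient from below by a multiple of $a_j^2$.

\noindent{\bf Step 2 (Scheme (C)).} Put $\tau_j:=Tj^{1/H}$. Since $T^{2-2H}=j^{2\mu-2}\tau_j^{2-2H}$ and $2-2H<1$, Proposition \ref{hellC} shows that $\mathcal I_j=j^{2\mu-2}(1+\tau_j)$ is admissible. For this sequence,
\begin{equation}\label{VC}
\sum_{j\leqslant M}\frac1{N\mathcal I_j}\asymp V_{\rm C}(M):=\frac{M^{2/H-1}}N\wedge\frac{M^{1/H-1}}{NT}.
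\end{equation}
For $M=M_2\vee M_3$ we have $V_{\rm C}(M)=M^{-2\beta}$, and (\ref{assouad}) gives the bound on $\mathcal R_{\rm C}$.

\noindent{\bf Step 3 (Scheme (D)).} Lemma \ref{level}, with $c$ a small multiple of $1\wedge n^{-1/2}$, and the two-point argument give $\mathcal R_{\rm D}\gtrsim1\wedge n^{-1}$. Assume now that $n\geqslant1$. By Lemma \ref{positive}, $g\lesssim f$. By the triangle inequality through the law $f(x)dx\,P_{\widetilde b}^x$,
\[
\int\mathbf h(P_b^x,P_{\widetilde b}^x)^2g(x)dx\lesssim\int\mathbf h(P_b^x,P_{\widetilde b}^x)^2f(x)dx\leqslant4\mathbf h(P_b,P_{\widetilde b})^2.
\]
So the sequence and the lower bound of Step 2 are valid in Scheme (D) too.

Let $H>2/3$. If $T\geqslant T_N$, this gives $\mathcal R_{\rm D}\gtrsim M_2^{-2\beta}$. Otherwise $M_2\leqslant T^{-H}$, and
\[
M_2^{-2\beta}=M_2^{1/H-1}/(NT)\leqslant T^{H-2}/N\leqslant n^{-1}.
\]
In both cases $\mathcal R_{\rm D}\gtrsim n^{-1}+M_2^{-2\beta}$.

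Let $H\leqslant2/3$, so that $4-4H\geqslant2H$. If $\tau_j\leqslant T_0\wedge1$, Proposition \ref{hellD} applies, and
\[
\varepsilon(v_j)^2\lesssim j^{2\mu-2}(\tau_j^{2H}+\tau_j^{4-4H}+\tau_j^2)\lesssim j^{2\mu-2}\tau_j^{2H}.
\]
For the other indices, $1+\tau_j\lesssim\tau_j^{2H}\wedge\tau_j$. Thus $j^{2\mu-2}(\tau_j^{2H}\wedge\tau_j)$ is admissible, and so are the larger sequences $T^{2H}j^{2\mu}$ and $Tj^\mu$. Apply (\ref{assouad}) to the first with $M=M_1$ and to the second with $M=M_2$. Since $1-2\mu=2/H-3$, we obtain $\mathcal R_{\rm D}\gtrsim n^{-1}\sum_{j\leqslant M_1}j^{-2\mu}\asymp\mathfrak r_H(n)$ and $\mathcal R_{\rm D}\gtrsim M_2^{-2\beta}$.
\end{proof}

\section{Stability of the drift function and matching upper bounds}\label{uppersec}
In this section, write $v=\widetilde b-b=c+h$ with $c$ constant and $h$ supported in $I$, and put
\[
\nu:=|c|+\|h\|_{(0)}\quad{\rm and}\quad\ell:=\log\widetilde f-\log f.
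\]
Note that $\|v\|_{\mathbb L^2(I)}\lesssim\nu$. The following elementary lemma turns bounds on symbols into Sobolev bounds.

\begin{lemma}\label{operator}
Let $\varphi\in C_c^\infty(\R)$ and $|s|<1$. Assume that the symbol of $\Psi$ is $\Sy(\jp\xi^s\varepsilon(\xi))$ with $0\leqslant\varepsilon\lesssim1$. For a Borel set $E$ and $r\geqslant1$, let $E^r$ be the closed $r$-neighborhood of $E$. Then
\[
\|\varphi\Delta\Psi\|_{(-s),E}\lesssim r^{|s|-1}\nu+|c|\varepsilon(0)\mathbf 1_{0\in E^r}+\|\varepsilon\widehat h\|_{\mathbb L^2(E^r)}.
\]
When $E=\R$, the first term may be dropped.
\end{lemma}

\begin{proof}
By (\ref{superposition}), two integrations by parts in $x$ and Peetre's inequality,
\[
\jp\eta^{-s}|\widehat{\varphi\Delta\Psi}(\eta)|\lesssim\int\jp{\eta-\xi}^{|s|-2}\varepsilon(\xi)|\widehat v|(d\xi).
\]
The kernel belongs to $\mathbb L^1\cap\mathbb L^2$, and its restriction to $|\eta-\xi|>r$ has norm $\lesssim r^{|s|-1}$ in both spaces. Apply Young's inequality to the two parts.
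\end{proof}

\begin{proposition}\label{stability}
There exists $A>0$, depending only on $H$ and $\BB$, such that $I\subset[-A,A]$ and, for any fixed $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-A,A]$,
\[
\nu\lesssim\|\chi\ell'\|_{(-\mu)}\textrm{ ; }\forall b,\widetilde b\in\BB.
\]
In particular, $f$ determines $b$ in $\BB$.
\end{proposition}

\begin{proof}
Put $\nu_-:=|c|+\|h\|_{(-2)}$. Step 1 proves the inequality up to this weaker norm, and Steps 2 and 3 control $\nu_-$ by coupling the two solutions. In these three steps, the constants do not depend on $A$.

\noindent{\bf Step 1.} Fix $\chi_0\in C_c^\infty(\R)$ equal to $1$ on $I$, and let $\Lambda$ be the Fourier multiplier by $\jp\xi^\mu$. By Proposition \ref{symbols}.(2) and Lemma \ref{operator},
\[
\|\chi_0(\ell'-\mathfrak c_H\Lambda h)\|_{(-\mu)}\lesssim|c|+\|\varpi\widehat h\|_{\mathbb L^2}.
\]
Since $\chi_0h=h$ and the commutator $[\chi_0,\Lambda]$ has order $\mu-1$, we also have $\|\chi_0\Lambda h-\Lambda h\|_{(-\mu)}\lesssim\|h\|_{(-1)}$. Now $\|\Lambda h\|_{(-\mu)}=\|h\|_{(0)}$, and $\varpi(\xi)+\jp\xi^{-1}$ vanishes at infinity. Absorbing the high frequencies in the left-hand side gives
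\begin{equation}\label{garding}
\nu\lesssim\|\chi_0\ell'\|_{(-\mu)}+\nu_-.
\end{equation}

\noindent{\bf Step 2.} The process $Y:=\widetilde X-X$ is stationary and bounded, with bounded derivative $Y'=\widetilde b(\widetilde X)-b(X)$. So $\E(Y_0Y_0')=0$. The primitives $W,\widetilde W$ of $b,\widetilde b$ vanishing at $0$ are strongly concave:
\[
W(\widetilde X_0)-W(X_0)\leqslant b(X_0)Y_0-\tfrac\kappa2Y_0^2,\qquad
\widetilde W(X_0)-\widetilde W(\widetilde X_0)\leqslant-\widetilde b(\widetilde X_0)Y_0-\tfrac\kappa2Y_0^2.
\]
Add these inequalities and take expectations. With $V:=\widetilde W-W$,
\begin{equation}\label{monotone}
\kappa\|Y_0\|_2^2\leqslant\int V(\widetilde f-f).
\end{equation}
On the other hand, $|Y'-v(X)|\lesssim|Y|$, so $\|\int_0^tv(X_u)du\|_2\lesssim\|Y_0\|_2$ for $t\in(0,1]$. Also $\|v(X_u)\|_2\lesssim\nu$ because $f$ is bounded. For a bounded Lipschitz function $\varphi$, replace $\varphi(X_u)$ by $\varphi(X_0)$ in $\int\varphi vf=t^{-1}\int_0^t\E(\varphi(X_u)v(X_u))du$. This gives
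\[
\Big|\int\varphi vf\Big|\lesssim(\|\varphi\|_\infty+\|\varphi'\|_\infty)(t^{-1}\|Y_0\|_2+t^H\nu).
\]
Take for $\varphi f$ first a fixed bump function supported outside $I$, and then $\chi_0\varphi_0$ with $\|\varphi_0\|_{(2)}\leqslant1$. We obtain
\begin{equation}\label{weak}
\nu_-\lesssim t^{-1}\|Y_0\|_2+t^H\nu.
\end{equation}

\noindent{\bf Step 3.} Let $A$ be such that $[1-A,A-1]$ contains the support of $\chi_0$. Let $\chi_A:\R\to[0,1]$ be smooth, equal to $1$ on this interval and to $0$ outside $[-A,A]$, with $|\chi_A'|\leqslant2$. Let $\overline\ell$ be the mean of $\ell$ on $[-A,A]$, and put $d_A:=\|\ell-\overline\ell\|_{\mathbb L^2([-A,A])}$.

By (\ref{rules}), $\|\dot X_0\|_2\lesssim\nu$, and $X_0$ has Gaussian tails uniformly on $\BB$. So, if $\varphi'$ vanishes on $[1-A,A-1]$ and $|\varphi'(x)|\lesssim1+|x|$, then
\begin{equation}\label{tail}
\Big|\int\varphi(\widetilde f-f)\Big|\leqslant\int_0^1\E|\varphi'(X_0)\dot X_0|d\vartheta\lesssim\frac\nu A.
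\end{equation}
Write $\widetilde f-f=f_*\ell$, where $f_*:=\int_0^1f^{1-s}\widetilde f^sds$ lies between $f$ and $\widetilde f$. We have $\int\chi_Af_*\gtrsim1$ and
\[
\overline\ell\int\chi_Af_*=\int\chi_A(\widetilde f-f)-\int\chi_Af_*(\ell-\overline\ell).
\]
Then (\ref{tail}) with $\varphi=\chi_A$ gives $|\overline\ell|\lesssim d_A+\nu/A$. Since $|V(x)|\lesssim\nu(1+|x|)$, it follows that $|\int\chi_AVf_*\ell|\lesssim\nu(d_A+\nu/A)$. By (\ref{monotone}), and (\ref{tail}) with $\varphi=(1-\chi_A)V/\nu$,
\begin{equation}\label{Ybound}
\|Y_0\|_2^2\lesssim\nu(d_A+\nu/A).
\end{equation}

\noindent{\bf Step 4 (conclusion).} By (\ref{garding}), (\ref{weak}) and (\ref{Ybound}),
\[
\nu\lesssim\|\chi_0\ell'\|_{(-\mu)}+t^{-1}(\nu d_A)^{1/2}+(t^H+t^{-1}A^{-1/2})\nu.
\]
Fix $t$ small, and then $A$ large. We obtain $\nu\lesssim\|\chi_0\ell'\|_{(-\mu)}+d_A$. The first term is $\lesssim\|\chi\ell'\|_{(-\mu)}$ because $\chi_0=\chi_0\chi$. For the second, test $\chi\ell'$ against the compactly supported primitive of $(\ell-\overline\ell)\mathbf 1_{[-A,A]}$. This gives $d_A\lesssim\|\chi\ell'\|_{(-1)}\leqslant\|\chi\ell'\|_{(-\mu)}$.
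\end{proof}

From now on, $I_1:=[-A-2,A+2]$, the function $\chi$ is supported in $[-A-1,A+1]$, and $\chi_1$ is a smooth function supported in $I_1$ and equal to $1$ on the support of $\chi$. In Scheme (D), the density $f$ is not sampled. We recover the low frequencies of $(\log f)'$ from the mean increment at a lag $t\in(0,T]$, and its high frequencies from a mean occupation density. With $\omega:=\chi_1/f$, these two functions are
\[
\Psi_1(x):=2t^{-2H}\E(X_t-X_0|X_0=x)\quad{\rm and}\quad\Psi_2(x):=\frac2T\int_{-T}^{-T/2}f[\omega(X_u)](x)du.
\]

\begin{lemma}\label{observables}
There is a bounded nondecreasing function $\varpi_1$, depending only on $H$, such that $\varpi_1(0+)=0$ and:
\begin{enumerate}
\item The symbol of $\Psi_1-(\log f)'$ is $\Sy(\jp\xi^\mu\varpi_1(t^H\jp\xi))$.
\item The symbol of $\Psi_2-\chi_1\log f$ is $\Sy(\jp\xi^{\mu-1}(T^H+\jp{T^H\xi}^{-1}))$.
\end{enumerate}
\end{lemma}

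\begin{proof}
(1) Put $z:=t^H\jp\xi$. By (\ref{kr}), $\pi_t(du):=2t^{-2H}r_u(t)du$ is a probability measure, and it is the image of $\pi_1$ by $u\mapsto tu$. By Proposition \ref{current},
\[
\Psi_1-\Theta_0=\int(\Theta_u-\Theta_0)\pi_t(du)+\frac2ff[F]\quad{\rm with}\quad F:=t^{-2H}\int_0^t(b(X_u)-b(X_0))du.
\]
By Proposition \ref{symbols}.(3), the symbol of the integral is $\Sy(\jp\xi^\mu\int(1\wedge|u|z^{1/H})\pi_1(du))$, which has the required form by dominated convergence. Next, $F=O(t^{1-H})$ and
\[
\dot F=G\dot X_0+t^{-2H}\int_0^t\Big(v(X_u)-v(X_0)+b'(X_u)\int_0^uJ_{s,u}v(X_s)ds\Big)du,
\]
where $G:=t^{-2H}\int_0^t(b'(X_u)J_{0,u}-b'(X_0))du=O(t^{1-H})$. By Lemma \ref{osc}, used for negative and positive times, the symbol of $f^{-1}f[F]$ is $\Sy(t^{1-H}+t^{1-2H}(1\wedge z))$. Since $t^{1-H}=(t^H)^{1-\mu}$ and $t^{1-2H}=\jp\xi^\mu z^{-\mu}$, this is $\Sy(\jp\xi^\mu(1\wedge z^{1-\mu}))$.

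(2) For $u\in[-T,-T/2]$, the derivative of $f[\omega(X_u)]$ is
\[
f[\omega'(X_u)\dot X_u]-\partial_x(\omega f[\dot X_0])-\partial_xf[(\omega(X_u)-\omega(X_0))\dot X_0]-f[(\omega\dot f/f)(X_u)].
\]
The second term equals $\chi_1\dot f/f-\omega'f[\dot X_0]$. Once $\chi_1\dot f/f$ is removed, the first two terms contribute $\Sy(\jp\xi^{\mu-2})$, by Lemma \ref{osc} and (\ref{int}). The third contributes $\Sy(T^H\jp\xi^{\mu-1})$, because $\|\omega(X_u)-\omega(X_0)\|_{6,p}\lesssim T^H$. The last one contributes $-f[e_u\omega(X_u)a_0(X_u,\xi)]$. By Proposition \ref{symbols}.(1) and Lemma \ref{osc} with $k=1$, this is $\Sy(\jp\xi^{\mu-1}\jp{T^H\xi}^{-1})$.
\end{proof}

\begin{theorem}\label{upper}
Let $H\in(1/2,1)$, let $\BB$ be the class of Section \ref{intro} ($\beta\geqslant12$), and assume that $\inf_{I_1}g>0$. Uniformly in $N\in\mathbb N^*$ and $T\in(0,1]$, with $n=NT^{2H}$,
\[
\mathcal R_{\rm C}\lesssim N^{-\frac{2\beta}{2\beta+2/H-1}}\wedge(NT)^{-\frac{2\beta}{2\beta+1/H-1}},
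\]
$\mathcal R_{\rm D}\lesssim1$, and $\mathcal R_{\rm D}\lesssim\mathfrak r_H(n)+(NT)^{-\frac{2\beta}{2\beta+1/H-1}}$ if $n\geqslant1$. In Scheme (C), the first of the two rates is attained from $X_0^1,\dots,X_0^N$ alone.
\end{theorem}

\begin{proof}
We use minimum distance estimators. Step 1 describes them, Step 2 treats Scheme (C), and Steps 3 and 4 treat Scheme (D). Put $E_M:=[-M,M]$.

\noindent{\bf Step 1.} Let $\mathcal T$ be a continuous map from $\BB$, which is compact for the distance $\nu$, into a Hilbert space. Assume that
\begin{equation}\label{target}
\nu\lesssim\|\mathcal T(\widetilde b)-\mathcal T(b)\|+M^{-\beta}\textrm{ ; }\forall b,\widetilde b\in\BB.
\end{equation}
Given an estimator $\widehat{\mathcal T}$ of $\mathcal T(b)$, let $\widehat b$ be a measurable minimizer of $\|\mathcal T(.)-\widehat{\mathcal T}\|$ on $\BB$. Then $\|\mathcal T(\widehat b)-\mathcal T(b)\|\leqslant2\|\widehat{\mathcal T}-\mathcal T(b)\|$, so
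\begin{equation}\label{oracle}
\E\int_I(\widehat b-b)^2\lesssim\E\|\widehat{\mathcal T}-\mathcal T(b)\|^2+M^{-2\beta}.
\end{equation}
The maps $\mathcal T$ below are Lipschitz by Lemma \ref{operator}.

We also need a variance bound for occupation measures, in the spirit of Castellana and Leadbetter \cite{CL86}. For $\varphi\in C_c^\infty(\R)$ and $|s-u|\leqslant1$, stationarity and Lemma \ref{osc} give $|\E(\varphi(X_s)\varphi(X_u)e^{i\eta(X_u-X_s)})|\lesssim\jp{\eta|s-u|^H}^{-2}$. Hence
\begin{equation}\label{occupation}
\E\Big|\frac1T\int_0^T\varphi(X_u)e^{-i\eta X_u}du\Big|^2\lesssim1\wedge\frac{\jp\eta^{-1/H}}T.
\end{equation}

\noindent{\bf Step 2.} The function $1/f_*$ is bounded in $C^1$ on compact sets, and $0<1-\mu<1$. So Proposition \ref{stability} gives
\[
\nu\lesssim\|\chi_1\ell\|_{(1-\mu)}\lesssim\|\chi_1\Delta f\|_{(1-\mu)}.
\]
The symbol of $f$ is $\Sy(\jp\xi^{\mu-1})$. By Lemma \ref{operator} with $r=M/2$, the frequencies outside $E_M$ contribute $\lesssim M^{-\mu}\nu+M^{-\beta}$ to the last norm. For $M$ larger than a constant, (\ref{target}) therefore holds for $\mathcal T(b):=\widehat{\chi_1f}$ in $\mathbb L^2(E_M,\jp\eta^{2-2\mu}d\eta)$. An unbiased estimator is
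\[
\widehat{\mathcal T}(\eta):=\frac1{NT}\sum_{k=1}^N\int_0^T\chi_1(X_u^k)e^{-i\eta X_u^k}du.
\]
By (\ref{occupation}), $\E\|\widehat{\mathcal T}-\mathcal T(b)\|^2\lesssim V_{\rm C}(M)$, with $V_{\rm C}$ defined in (\ref{VC}). Take for $M$ a large constant multiple of $M_2\vee M_3$ in (\ref{oracle}). If the time average is replaced by the value at $u=0$, the variance term is $\lesssim M^{2/H-1}/N$, and $M\asymp M_3$ gives the last statement of the theorem.

\noindent{\bf Step 3.} Let $\mathfrak K\geqslant2$ be a constant to be fixed. By using only an initial fraction of each path, which changes the claimed bound by a constant factor, we may assume that $T^H\leqslant1/\mathfrak K$. Put $L:=\mathfrak KT^{-H}$ and $t:=\mathfrak K^{-2/H}T$, so that $t^HL=1/\mathfrak K$, and let $M\geqslant\mathfrak K$. Apply Lemma \ref{operator} with $r=L$, $r=L/2$ and $r=M/2$. By Lemma \ref{observables} and Proposition \ref{symbols}, with constants not depending on $\mathfrak K$,
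\begin{align*}
\|\chi(\ell'-\Delta\Psi_1)\|_{(-\mu),E_L}&\lesssim(L^{\mu-1}+\varpi_1(3/\mathfrak K))\nu,\\
\|\chi(\ell-\Delta\Psi_2)\|_{(1-\mu),E_L^c}&\lesssim(L^{-\mu}+1/\mathfrak K)\nu,\\
\|\chi\ell'\|_{(-\mu),E_M^c}&\lesssim M^{\mu-1}\nu+M^{-\beta}.
\end{align*}
Moreover, $\chi\ell'=(\chi\ell)'-\chi'\ell$ and $\|\chi'\ell\|_{(-\mu),E_L^c}\leqslant L^{-1}\|\chi'\ell\|_{(1-\mu)}\lesssim\nu/L$. All the coefficients of $\nu$ tend to $0$ as $\mathfrak K\to\infty$. Split the norm in Proposition \ref{stability} over $E_M\cap E_L$, $E_M\setminus E_L$ and $E_M^c$, and fix $\mathfrak K$ large enough. Then
\[
\nu\lesssim\|\chi\Delta\Psi_1\|_{(-\mu),E_M}+\|\chi\Delta\Psi_2\|_{(1-\mu),E_M}+M^{-\beta}.
\]
This is (\ref{target}) for $\mathcal T(b):=(\widehat{\chi\Psi_1},\widehat{\chi\Psi_2})$, with the corresponding weighted $\mathbb L^2(E_M)$-norms.

\noindent{\bf Step 4.} In Scheme (D), consider
\begin{align*}
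\widehat{\mathcal T}_1(\eta)&:=\frac2{Nt^{2H}}\sum_{k=1}^N\frac{\chi(X_0^k)}{g(X_0^k)}e^{-i\eta X_0^k}(X_t^k-X_0^k),\\
\widehat{\mathcal T}_2(\eta)&:=\frac2{NT}\sum_{k=1}^N\frac{\chi_1(X_0^k)}{g(X_0^k)}\int_{T/2}^T\chi(X_u^k)e^{-i\eta X_u^k}du.
\end{align*}
The law of $X^k$ has density $(g/f)(X_0)$ with respect to $P_b$. So these estimators are unbiased, the second one by stationarity. Since $fg\gtrsim1$ on $I_1$, their variances are $\lesssim1/n$ and, by (\ref{occupation}), $\lesssim\jp\eta^{-1/H}/(NT)$. By (\ref{oracle}),
\[
\mathcal R_{\rm D}\lesssim\frac1n\int_{-M}^M\jp\eta^{-2\mu}d\eta+\frac{M^{1/H-1}}{NT}+M^{-2\beta}.
\]
If $n\geqslant1$, then $NT\geqslant1$, and $M:=\mathfrak K(M_1\wedge M_2)$ gives the result (see (\ref{Ms})). Finally, $\mathcal R_{\rm D}\lesssim1$ because $\BB$ is bounded in $\mathbb L^2(I)$.
\end{proof}

\section{The fixed point estimator in the stationary regime}\label{fixedsec}
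Let $(\varphi_j)$ be the trigonometric basis of $\mathbb L^2(I)$, extended by $0$, and let $\overline\varphi_j$ be a primitive of $\varphi_j$. The estimator of \cite{M23}, Theorem 4.7, which we denote by $b_m^*$, is defined in Scheme (C) with $f$ known. It is either $0$, or a function such that $\|(b_m^*)'\|_\infty\leqslant\mathfrak c$, for a fixed constant $\mathfrak c$, and $fb_m^*=\sum_{j\leqslant m}(A_j-C_j)\varphi_j$. Here
\begin{align*}
A_j&:=\frac1{NT}\sum_{k=1}^N(\overline\varphi_j(X_T^k)-\overline\varphi_j(X_0^k)),\\
C_j&:=\frac{\alpha_H}{NT}\sum_{k=1}^N\int_0^T\int_0^t\varphi_j'(X_t^k)\exp\Big(\int_s^t(b_m^*)'(X_u^k)du\Big)(t-s)^{2H-2}dsdt.
\end{align*}

\begin{proposition}\label{zero}
For $b\in\BB$ and $T\leqslant1$, with a constant depending also on $\mathfrak c$,
\[
\E\int_I(b_m^*f)^2\lesssim\frac m{NT^{2-2H}}+m^3T^{4H-2}.
\]
In particular, if $T=N^{-1/(4H)}$ and $m\lesssim N^{(2H-1)/(20H)}$, then
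\[
\lim_{N\to\infty}\E\int_I(b_m^*-b)^2f^2=\int_Ib^2f^2>0.
\]
\end{proposition}

\begin{proof}
By stationarity, $A_j$ is centered. The $\overline\varphi_j$ are uniformly Lipschitz, so $\E A_j^2\lesssim T^{2H-2}/N$. Also $|C_j|\lesssim\|\varphi_j'\|_\infty T^{2H-1}\lesssim jT^{2H-1}$. Summing the squares gives the inequality. For the stated $T$ and $m$, its two terms are $\lesssim N^{-9/20}$ and $\lesssim N^{-7(2H-1)/(20H)}$.
\end{proof}

For these parameters and $m\to\infty$, the bound stated in \cite{M23}, Theorem 4.7, tends to $0$. So that bound fails, already for $b(x)=-\theta x$. The reason is that the proof of Proposition 2.4 in \cite{M23} gives a zero Malliavin derivative to a variable $X_0$ measurable with respect to the past. The past and the future of $B$ are correlated, and for the stationary solution $\nabla X_0=\int_{-\infty}^0J_{u,0}k_udu\neq0$. By (\ref{balance}), this omitted term accounts for the entire drift. The objection does not apply to deterministic initial conditions, as in \cite{CM21,M23a,ACM25}.

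\medskip
\noindent{\bf Remarks:}
\begin{itemize}
\item The horizon $T=N^{-1/(4H)}$ of \cite{M23} is at most $T_N$. At this horizon, the optimal risk is of order $N^{-2\beta/(2\beta+2/H-1)}$ in Scheme (C), and of order $\mathfrak r_H(\sqrt N)$ in Scheme (D). The latter is $N^{-1/2}$ for every $H>2/3$ and $\beta\geqslant12$.
\item In Scheme (C), the optimal estimator uses only the empirical occupation measure. In \cite{M23}, this statistic serves only to estimate the denominator $f$.
\item The lower bounds hold for any class containing $\BB$. The upper bounds use the affine form of $b$ outside $I$ and the knowledge of $H$ and $\BB$, and we make no claim on the cost of computing the estimators. The condition $\beta\geqslant12$ comes from the integrations by parts in Section \ref{basics} and has not been optimized.
\end{itemize}

\end{document}
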